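\documentclass[conference]{IEEEtran}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the Large-Bandwidth Reliability Function of Grant-free Access with a Fixed Population and ACK/NACK Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In grant-free access, user equipments (UEs) that collide retransmit together and tend to collide again. This paper asks how far any protocol can suppress this effect when the population is fixed. We consider a slotted cell with $N$ UEs, $B$ resource blocks (RBs), Bernoulli arrivals, Rayleigh fading, and a deadline of $k$ attempts. A UE uses at most one RB per slot and hears only its own acknowledgments. The receiver either has a capture threshold above 0 dB or cancels interference successively. For $N\approx B^{\nu}$, $B\to\infty$, and total traffic of order $B^{1-\delta}$ with $0<\delta\le1$, we bound the best outage exponent from both sides by one water-filling formula. The bounds meet for every $k$ when $\nu$ is slightly above an integer. They also determine the reliability function, which is the exponent per attempt as $k\to\infty$ with $\nu/k=R$, at every rate $R$. Without noise and with a threshold above 0 dB, this function is piecewise linear with corners $(1/j,(2^j-1)/j)$, whereas 1-persistent retransmission on random RBs attains at most 1. On the same channel with constant traffic, the exponent $2^k-1$ of independent collisions is attainable for $1<\nu<k/(k-1)$ and unattainable for $\nu>k/(k-1)$. All our achievability results use 1-persistent retransmission on preassigned RB patterns.
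\end{abstract}

\begin{IEEEkeywords}
Ultra-reliable and low-latency communication, grant-free access, 1-persistent retransmission, reliability function.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}
Ultra-reliable and low-latency communication (URLLC) has to deliver sporadic packets within a short deadline, with an outage probability of $10^{-5}$ or less. Grant-free (GF) access saves the time of a scheduling request by letting each user equipment (UE) transmit at once on a shared resource block (RB). In the Reactive strategy, the base station (BS) answers with an acknowledgment (ACK) or a negative acknowledgment (NACK), and a NACK triggers another attempt. The deadline limits the number of attempts, so the remaining reliability must be paid for with spectrum.

Analyses of this cost often redraw the UEs in every round trip, which makes successive collisions independent \cite{liu}. Hong and Ye \cite{hong} observed that this is misleading when the population of a cell is fixed. Under 1-persistent retransmission (1-pR), also known as fast retrial \cite{choi}, the UEs that fail together return together. When the decoding threshold exceeds 0 dB, a retransmission therefore meets an extra competitor with constant probability, however light the traffic is. Their model shows that this effect substantially raises the number of RBs needed.

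That analysis concerns one protocol, in which RBs are chosen at random. A fixed population also offers an opportunity, because the BS can tell each UE beforehand which RB to use in each attempt. Reserved retransmission resources \cite{abreu} and deterministic repetition patterns \cite{boyd,kotaba} have both been proposed for URLLC, and have been evaluated for particular designs. It is then natural to ask whether repeated collisions are a defect of random RB selection or a limit of GF access itself, and how the answer depends on the population.

Related questions have been studied in other forms. Koml\'os and Greenberg \cite{kg} gave non-adaptive schedules that resolve any bounded set of active users on one channel. Later works treat simultaneous successes \cite{debonis} and asynchronous users \cite{demarco}. These are worst-case results that leave constant factors open. In multilevel hashing \cite{broder} and parallel load balancing \cite{adler}, random choices make the unresolved fraction fall doubly exponentially with the number of rounds. To our knowledge, none of these works determines the best outage exponent of a finite population under a deadline.

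\subsection{Our Work}
We minimize the outage probability over all protocols in which a UE uses at most one RB per slot and hears only its own ACKs and NACKs. Let $B$ be the number of RBs, $N\approx B^\nu$ the population, and $k$ the deadline in slots. We let $B\to\infty$ and study the exponent $E$ for which the smallest outage probability is $B^{-E+o(1)}$. The model includes queueing, fading and noise. It assumes Bernoulli arrivals with total rate of order $B^{1-\delta}$, where $0<\delta\le1$. The receiver either has a threshold above 0 dB, or uses successive interference cancellation (SIC) with a threshold whose reciprocal is not an integer. Let $q$ be the smallest number of UEs that can all fail in a noiseless RB.

Our contributions are the following:
\begin{enumerate}
\item We bound $E$ from above and below by one explicit formula (Theorem \ref{thm_main}). The bounds coincide for every $k$ when $\nu$ is slightly above an integer $m$. With constant traffic and no noise, the formula reads $E=(q-1)\sum_{i=0}^{k-1}q^{\lfloor i/m\rfloor}$. Thus the value of one more attempt is multiplied by $q$ after every $m\approx\log_BN$ attempts.
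\item We determine the limit of $E/k$ as $k\to\infty$ with $\nu=Rk$, for every rate $R>0$ and every exponent of the signal-to-noise ratio (Theorem \ref{thm_rate}).
\item For a threshold above 0 dB, constant traffic and no noise, we show that $\nu=k/(k-1)$ is the exact population limit for attaining the exponent of independent collisions. In this setting we also find $E$ for three attempts, except at its jump points (Theorem \ref{thm_few}).
\end{enumerate}

The converse finds, in every protocol, trees of UEs whose actions agree over blocks of attempts. The main step in the other direction is Lemma \ref{lem_cost}, which shows that in a sparse family of patterns no cause of loss is more likely than the formula allows. We borrow witness arguments from load balancing \cite{adler}, expurgation from channel coding \cite{gallager}, and, for three attempts, the construction of Ruzsa and Szemer\'edi \cite{rs}.

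Section \ref{sec_model} states the model. Section \ref{sec_converse} proves the converse, and Section \ref{sec_achieve} constructs protocols and derives the main theorems. Section \ref{sec_discussion} discusses short deadlines and system design, and Section \ref{sec_conclusion} concludes.

\section{System Model and Assumptions}\label{sec_model}
One BS serves $N$ UEs on $B$ RBs in slots $t=1,2,\ldots$. A slot represents one round trip of the Reactive strategy, so feedback arrives before the next slot. The 1-ms deadline of \cite{hong} allows two attempts.

The channel is that of \cite{hong}. Power control gives every UE the mean signal-to-noise ratio (SNR) $\rho$. The power gains $h_u$ are exponential with mean 1, and are independent over UEs and slots. The capture receiver decodes UE $u$ if
\begin{equation}
h_u>\mu\Big(\frac1\rho+\sum_{u'\ne u}h_{u'}\Big),\label{eq_sinr}
\end{equation}
where $\mu>0$ is the threshold and the sum is over the other UEs in the same RB. The SIC receiver subtracts the decoded packets and applies (\ref{eq_sinr}) again, until nothing more is decoded. Neither receiver combines different slots.

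We make the following assumptions:
\begin{enumerate}[label=A\arabic*]
\item Buffers are initially empty. At the start of each slot, each UE independently receives one packet with probability $p$. The total traffic is $G=Np$.
\item A packet that arrives in slot $t$ is lost unless it is decoded by slot $t+k-1$, where $k\ge2$.
\item In each slot, a UE stays silent or sends one buffered packet on one RB. Its action is an arbitrary function of its identity, the slot number, its own arrivals, its own ACKs and NACKs, and a random seed. The seed may be shared, and is independent of arrivals and gains.
\item Either $\mu>1$, or the receiver uses SIC and $1/\mu$ is not an integer.
\item The values $k$ and $\mu$ are fixed, $B\to\infty$, and
\[N=B^{\nu+o(1)},\quad G=B^{1-\delta+o(1)},\quad\rho=B^{\beta+o(1)},\]
where $\nu\ge1$, $0<\delta\le1$, and $0<\beta\le\infty$.
\end{enumerate}
Constant traffic corresponds to $\delta=1$. The case $\beta=\infty$ means that there is no noise, and we put $\infty\cdot0=0$. The model differs from \cite{hong} in that attempts are aligned to round trips and a UE receives at most one packet per slot.

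The outage probability $P_o$ is the upper limit, as $t\to\infty$, of the expected number of lost packets among the arrivals of the first $t$ slots, divided by $Gt$. Let $P_o^*$ be its infimum over all protocols. We denote the lower and upper limits of $-\log_BP_o^*$ by $\underline E$ and $\overline E$, and write $E$ when they are equal. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $B$, on the slot, or on the protocol.

The receiver enters the analysis through
\[q=\lfloor1/\mu\rfloor+2,\qquad w_j=(q-1)q^j,\quad j=0,1,\ldots.\]
In particular, $q=2$ when $\mu>1$.

\begin{lemma}\label{lem_rx}
(i) For any $q$ UEs there is an event, which depends only on their gains in a given slot and has a constant probability $\pi>0$, on which they all fail if they share an RB. This holds whatever the other UEs do. A UE with $h_u\le\mu/\rho$ always fails.

(ii) There is a constant $C$ such that a UE that fails in an RB used by fewer than $q$ UEs has $h_u\le C/\rho$.
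\end{lemma}
\begin{IEEEproof}
Since $(q-1)\mu>1$, each of $q$ nearly equal gains is less than $\mu$ times the sum of the others. Then none of these UEs can be the first of them to be decoded. This gives (i), and we call the $q$ UEs \emph{blocked} on this event.

For (ii), if $q=2$ the UE is alone and $C=\mu$ works. Otherwise the receiver uses SIC. The largest undecoded gain $h$ satisfies $h\le\mu/\rho+(q-2)\mu h$, and $(q-2)\mu<1$ by A4. So we may take $C=\mu/(1-(q-2)\mu)$.
\end{IEEEproof}

For real $\sigma\ge1$, define
\begin{align}
\Phi_\sigma=\sup_{0\le\tau\le\beta}\Big\{k\tau&-\sum_{j\ge0}(\tau-\delta w_j)^+\nonumber\\
&-(\sigma-1)\sum_{j\ge0}(\tau-w_j)^+\Big\}.\label{eq_phi}
\end{align}
For an integer $m$, $\Phi_m$ is the sum of the $k$ smallest entries of the following list:
\begin{itemize}
\item one copy of $\delta w_j$ and $m-1$ copies of $w_j$, for each $j\ge0$;
\item arbitrarily many copies of $\beta$.
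\end{itemize}
Indeed, the function in (\ref{eq_phi}) is concave in $\tau$, and its maximum is attained at the $k$-th smallest entry.

\section{Effect of Repeated Collisions}\label{sec_converse}
\subsection{1-pR on Random RBs}
In the protocol of \cite{hong}, every non-empty UE transmits on a uniformly chosen RB. In each slot, a tagged UE fails if its gain is at most $\mu/\rho$. It also fails if $q-1$ UEs with fresh packets choose its RB and are blocked with it. These events are independent over slots, and have probabilities $B^{-\beta+o(1)}$ and $B^{-(q-1)\delta+o(1)}$. Hence the exponent of this protocol is at most
\begin{equation}
k\min\{\beta,(q-1)\delta\}.\label{eq_1pr}
\end{equation}

\subsection{An Arbitrary Protocol}\label{sec_arbitrary}
Fix a protocol and a slot $t$. Condition on the seed and on everything that happened before $t$, and renumber the slots $t,\ldots,t+k-1$ as $1,\ldots,k$. Call a UE \emph{ready} if it receives a packet in slot 1 and none in slots $2,\ldots,k$. The UEs are ready independently, with probability $p'=p(1-p)^{k-1}$. For large $B$ we have $p'\ge p/2$.

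Let $a_u(i)\in\{0,1,\ldots,B\}$ be the action of UE $u$ in slot $i$ if it is ready and has had no ACK in slots $1,\ldots,i-1$. Here 0 stands for silence. By A3, the sequences $a_u$ are determined by the conditioning. If $N$ is much larger than $B^m$, then many of them must agree on any given $m$ slots.

\begin{lemma}\label{lem_converse}
If $m\ge1$ is an integer and $N/B^m\to\infty$, then $\overline E\le\Phi_m$.
\end{lemma}
\begin{IEEEproof}
Take integers $m\ge r_0\ge r_1\ge\cdots\ge r_{J-1}\ge1$ with sum $k'\le k$. Cut the first $k'$ slots into consecutive blocks $I_{J-1},\ldots,I_0$, in this order, with $|I_j|=r_j$. A \emph{$j$-class} is a maximal set of UEs whose sequences agree on $I_j$. There are at most $(B+1)^{r_j}$ such classes.

\emph{Removing small classes.} Put
\[n_j=\frac{N}{2J(B+1)^{r_j}}.\]
As long as some $j$-class has a positive number of remaining UEs that is less than $n_j$, remove these UEs. Each class is emptied at most once, so a set $U$ of at least $N/2$ UEs remains. Every $j$-class that meets $U$ has at least $n_j$ members in $U$. If $J=0$, let $U$ contain all UEs.

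\emph{Growing a tree.} Let $u\in U$ be ready, and put $T_0=\{u\}$. For $j=0,\ldots,J-1$, and for each member of $T_j$, we search $q-1$ times for a new ready UE of $U$ in the $j$-class of that member. The member and these $q-1$ UEs form a \emph{group of level $j$}. Let $T_{j+1}$ be the union of the groups of level $j$. There are $w_j$ searches at level $j$, and $q^J-1$ searches in total.

Each search at level $j$ examines $\ell_j=\lfloor n_j/q^J\rfloor$ UEs that have not been examined before, and takes the first ready one. For large $B$ we have $1\le\ell_0\le\ell_1\le\cdots$. So at most $1+(q^J-2)\ell_j$ UEs, including $u$, have been examined earlier, and at least $\ell_j$ unexamined candidates are left. Given the earlier searches, this one succeeds with probability
\[1-(1-p')^{\ell_j}\ge\tfrac12\min\{1,\ell_jp'\}=B^{-(\delta+r_j-1)+o(1)}.\]

\emph{Forcing the loss.} Suppose that all searches succeed. With probability at least $\pi^{kq^J}$, every group of level $j$ is blocked in every slot of $I_j$, for all $j$. Independently, with probability $B^{-\beta(k-k')+o(1)}$, the gain of $u$ is at most $\mu/\rho$ in the last $k-k'$ slots.

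On these events, no member of $T_{j+1}$ receives an ACK up to the end of $I_j$. This follows by induction on time: in a slot of $I_j$, the members of a group of level $j$ still follow their sequences, so they are all silent or all fail in one RB. Hence $u$ receives no ACK in any of the $k$ slots, and its packet is lost.

At least $Np'/2\ge G/4$ UEs of $U$ are ready on average, and the estimates are uniform in $t$ and in the conditioning. Therefore
\begin{equation}
\overline E\le\beta(k-k')+\sum_{j<J}w_j(\delta+r_j-1).\label{eq_tree}
\end{equation}
Finally, select the $k$ smallest entries of the list defining $\Phi_m$, taking $\delta w_j$ before $w_j$ in case of a tie. Let $r_j$ be the number of selected entries with index $j$. These numbers are nonincreasing and at most $m$. For the positive ones, the right side of (\ref{eq_tree}) equals $\Phi_m$.
\end{IEEEproof}

\section{Outage Performance Analysis}\label{sec_achieve}
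\subsection{1-pR on Preassigned Patterns}
Divide the RBs into $k$ pools of size $b=\lfloor B/k\rfloor$, and give each UE a pattern $x_u\in\{1,\ldots,b\}^k$. A UE serves its packets in order of arrival and discards those that have expired. We say that it has \emph{age} $i$ if its head-of-line packet is in its $i$-th slot since arrival, and age 0 if its buffer is empty. A UE of age $i\ge1$ transmits on RB $x_u(i)$ of pool $i$.

A packet is lost exactly when its UE fails at age $k$. Moreover, the age grows by at most one per slot, and it passes from $i\ge1$ to $i+1$ only through a failure at age $i$. The reason is that, by A1, the next packet in the buffer is younger by at least one slot.

A \emph{witness} consists of nested sets of UEs
\[\{u\}=S_k\subseteq S_{k-1}\subseteq\cdots\subseteq S_0\]
and a set $F\subseteq\{1,\ldots,k\}$ of \emph{fading stages}, with the following properties:
\begin{itemize}
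\item If $i\in F$, then $S_{i-1}=S_i$.
\item If $i\notin F$, consider each RB of pool $i$ that is assigned to at least one but fewer than $q$ members of $S_i$. Further UEs assigned to this RB are added until it has exactly $q$ members. The resulting set is $S_{i-1}$.
\end{itemize}
Put $v=|S_0|\le q^k$ and $f=|F|$. The collection of all witnesses depends only on the patterns.

\begin{lemma}\label{lem_witness}
For every $L>0$, all large $B$, and any patterns,
\begin{equation}
P_o\le B^{-L}+\frac{O(1)}{N}\sum_{\textup{witnesses}}p^{v-1}\rho^{-f}.\label{eq_union}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix a slot $t$ and a constant $H$, and consider the window of the $T=Hk^2+k$ slots ending at $t$. Let $Z$ be the event that some UE receives at least $H$ packets in the window. Then $\Pr\{Z\}\le N(Tp)^H$. At most $N$ packets are lost in slot $t$, and $p\le B^{-\delta+o(1)}$. So $Z$ contributes at most $B^{-L}$ to $P_o$ if $H$ is large enough.

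Assume that $Z$ does not occur. A packet stays for at most $k$ slots, so a UE that is non-empty for $Hk$ consecutive slots needs at least $H$ packets. Hence a UE that has age $i\ge2$ in a slot $s$, with $t-(k-1)Hk\le s\le t$, was empty in one of the preceding $Hk$ slots. It must have failed at age $i-1$ since then.

Suppose that $u$ fails at age $k$ in slot $t$. We build a witness backwards, so that each member of $S_i$ has a designated failure at age $i$ in a slot between $t-(k-i)Hk$ and $t$.

If one of these failures has gain at most $C/\rho$, put $i$ in $F$ and set $S_{i-1}=S_i$. Otherwise, by Lemma \ref{lem_rx}(ii), each of them took place in an RB used by at least $q$ UEs, all of age $i$. We form $S_{i-1}$ by adding UEs from among these. In either case, every member of $S_{i-1}$ had age $i$ in one of the designated slots. For $i\ge2$, the previous paragraph supplies its failure at age $i-1$. For $i=1$, it received a packet in that slot.

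Thus every member of $S_0$ receives a packet in the window. In addition, $f$ gains of members of $S_0$ in the window are at most $C/\rho$. These gains belong to distinct pairs of a UE and a slot, since a UE has only one age in a slot. For a given witness, the probability of all this is at most $(Tp)^v(vTC/\rho)^f$. Summing over witnesses and dividing by $G=Np$ proves (\ref{eq_union}).
\end{IEEEproof}

\subsection{Sparse Patterns}
For a set $S$ of UEs, the number of coincidences among their patterns is
\[\kappa(S)=\sum_{i=1}^k\big(|S|-|\{x_u(i):u\in S\}|\big).\]
We call the patterns \emph{$\sigma$-sparse} if $\kappa(S)\le\sigma(|S|-1)$ whenever $1\le|S|\le q^k$.

For a witness and a stage $i\notin F$, let $n_i=|S_{i-1}|$, and let $g_i$ be the number of RBs of pool $i$ assigned to members of $S_{i-1}$. By the definition of a witness,
\begin{equation}
n_i\ge qg_i,\qquad 1\le g_i\le|S_i|.\label{eq_ng}
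\end{equation}
Put $c=\sum_{i\notin F}(n_i-g_i)$, and define the \emph{cost} of the witness as
\begin{equation}
\Gamma=c-(1-\delta)(v-1)+\beta f.\label{eq_cost}
\end{equation}

\begin{lemma}\label{lem_random}
For all large $B$ there are $\nu$-sparse patterns such that, for each $(v,c)$, the number of witnesses with these parameters is $O(N^vB^{-c})$.
\end{lemma}
\begin{IEEEproof}
Draw $2N$ patterns independently and uniformly. A prescribed grouping of $n$ given UEs into $g$ RBs of one pool has probability at most $b^{-(n-g)}$, and the pools are independent. The number of possible groupings and nestings of at most $q^k$ UEs is bounded. So the expected number of witnesses with parameters $(v,c)$ is $O(N^vB^{-c})$.

In the same way, the expected number of sets of size $s\le q^k$ with $\kappa(S)>\nu(s-1)$ is
\[O\big(N^sB^{-\lfloor\nu(s-1)\rfloor-1}\big)=o(N).\]
By Markov's inequality, some draw has at most $N$ such sets and has all witness counts within a constant factor of the stated bounds. Delete one pattern from each such set, and keep $N$ of the remaining patterns.
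\end{IEEEproof}

For these patterns, the witnesses with parameters $(v,c,f)$ contribute $O(G^{v-1}B^{-c}\rho^{-f})=B^{-\Gamma+o(1)}$ to (\ref{eq_union}). Consequently,
\begin{equation}
\underline E\ge\text{the least cost possible for $\nu$-sparse patterns}.\label{eq_least}
\end{equation}
Witnesses need not be trees, and their UEs may regroup arbitrarily from one stage to the next. The following lemma bounds all of them at once.

\begin{lemma}\label{lem_cost}
For $\sigma$-sparse patterns, every witness has cost $\Gamma\ge\Phi_\sigma$.
\end{lemma}
\begin{IEEEproof}
Represent each stage $i\notin F$ by the interval $(g_i,n_i]$. For $y\in(1,v]$, let $D(y)$ be the number of these intervals that contain $y$. Then $\int_1^vD=c$. We establish three more properties of $D$.

First, $D\ge1$ on $(1,v]$. Indeed, by (\ref{eq_ng}), the interval of stage $i$ contains $(|S_i|,|S_{i-1}|]$, and these smaller intervals cover $(1,v]$.

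Second, order $S_0$ so that each $S_i$ is an initial segment. For an integer $s\le v$, let $S$ consist of the first $s$ UEs. At least $\min\{s,n_i\}$ members of $S$ lie in $g_i$ RBs of pool $i$. Hence
\[\int_1^sD=\sum_{i\notin F}(\min\{s,n_i\}-g_i)^+\le\kappa(S)\le\sigma(s-1).\]
The bound extends to real $s\in[1,v]$, because $D$ is constant between integers. Put $D_1=D-1$ on $(1,v]$ and $D_1=0$ beyond $v$. Then $D_1\ge0$, and
\begin{equation}
\int_1^sD_1\le(\sigma-1)(s-1)\quad\text{for all }s\ge1.\label{eq_major}
\end{equation}

Third, let $\varphi(y)=1/w_j$ for $q^j<y\le q^{j+1}$. For any $g\in[q^j,q^{j+1}]$,
\[\int_g^{qg}\varphi=\frac{q^{j+1}-g}{w_j}+\frac{qg-q^{j+1}}{qw_j}=1.\]
By (\ref{eq_ng}), the integral of $\varphi$ over the interval of each stage is therefore at least 1. Summing over the stages gives
\begin{equation}
k-f\le\int_1^vD\varphi.\label{eq_rounds}
\end{equation}

Now let $\tau\in[0,\beta]$ be finite. From (\ref{eq_cost}),
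\[\Gamma=\delta(v-1)+\int_1^\infty D_1+\beta f.\]
Using $\beta f\ge\tau f$ and (\ref{eq_rounds}), we obtain
\begin{align*}
k\tau-\Gamma&\le\int_1^v(\tau\varphi-\delta)+\int_1^\infty D_1\,(\tau\varphi-1)\\
&\le\int_1^\infty(\tau\varphi-\delta)^++(\sigma-1)\int_1^\infty(\tau\varphi-1)^+.
\end{align*}
The last step uses (\ref{eq_major}): the function $(\tau\varphi-1)^+$ is nonincreasing, so it is a nonnegative combination of indicators of intervals $(1,s]$. Since $(q^j,q^{j+1}]$ has length $w_j$, the two integrals in the last line equal the two sums in (\ref{eq_phi}). Taking the supremum over $\tau$ gives $\Gamma\ge\Phi_\sigma$.
\end{IEEEproof}

\subsection{Grid Patterns}\label{sec_grid}
For moderate populations there is an explicit design. Suppose that $N/B\to\infty$ and $\nu<k/(k-1)$. Put $n=\lfloor b^{1/(k-1)}\rfloor$ and $d=\lceil N/n^{k-1}\rceil$, so that $d\le n$ for large $B$. Label the UEs by distinct points of $\mathbb Z_n^k$ whose coordinate sum modulo $n$ lies in $\{0,\ldots,d-1\}$. There are $dn^{k-1}\ge N$ such points. The RB of a UE in pool $i$ is indexed by its label with the $i$-th coordinate erased. Each RB is then assigned to at most $d$ UEs, and $dp=B^{-\delta+o(1)}$.

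In any witness, the members of $S_i$ agree with $u$ in coordinates $1,\ldots,i$. This follows by backward induction, since a UE added at stage $i$ differs from an earlier member only in coordinate $i$. Two members of $S_i$ that shared an RB of pool $i$ would thus have the same label. So every stage outside $F$ multiplies the number of members by exactly $q$, and $v=q^{k-f}$.

There are $N$ choices for $u$ and at most $d$ choices for each added UE. Lemma \ref{lem_witness} now gives
\begin{equation}
\underline E\ge\min_{0\le f\le k}\{\delta(q^{k-f}-1)+\beta f\}=\Phi_1.\label{eq_grid}
\end{equation}

\subsection{Optimal Exponent and Reliability Function}
The preceding bounds combine into the following theorem.

\begin{theorem}\label{thm_main}
Assume A1--A5, and let $m\ge1$ be an integer with $N/B^m\to\infty$. Then
\[\Phi_\nu\le\underline E\le\overline E\le\Phi_m.\]
Moreover, $E=\Phi_m$ in each of the following cases:
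\begin{enumerate}[label=(\alph*)]
\item $\nu<m+q^{-k}$;
\item $m=1$ and $\nu<k/(k-1)$;
\item $m\ge k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma \ref{lem_converse}. The lower bound follows from (\ref{eq_least}) and Lemma \ref{lem_cost}.

In case (a), $\nu(s-1)<m(s-1)+1$ for $s\le q^k$. Since $\kappa$ is an integer, $\nu$-sparse patterns are $m$-sparse, and Lemma \ref{lem_cost} applies with $\sigma=m$. Case (b) is (\ref{eq_grid}).

In case (c), note that $\nu\ge m\ge k$. For $\sigma\ge k$, the function in (\ref{eq_phi}) has slope at most $k-\sigma\le0$ when $\tau>w_0$. Its maximum is thus attained at some $\tau\le w_0$, where it does not depend on $\sigma$. Hence $\Phi_\nu=\Phi_m$.
\end{IEEEproof}

The patterns form a code of length $k$ with $N$ codewords, over an alphabet whose size is of order $B$. Its rate is $R=\nu/k$. At a fixed rate, the gap in Theorem \ref{thm_main} stays bounded while the exponent grows linearly in $k$. This yields the reliability function at all rates.

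\begin{theorem}\label{thm_rate}
Assume A1--A5 with fixed $\mu$, $\delta$ and $\beta$, and let $\nu=Rk$ for a fixed $R>0$. As $k\to\infty$, both $\underline E$ and $\overline E$ equal $k\,\mathcal E(R)+O(1)$, where
\begin{equation}
\mathcal E(R)=\int_0^1\min\big\{\beta,\,(q-1)q^{\lfloor s/R\rfloor}\big\}\,ds.\label{eq_rate}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{thm_main} with $m=\lceil\nu\rceil-1$. It suffices to estimate $\Phi_\sigma$ for $\sigma\in[\nu-1,\nu]$. Put
\[\psi(\tau)=\tau-R\sum_{j\ge0}(\tau-w_j)^+=\tau-\int_0^\infty(\tau-w_{\lfloor s/R\rfloor})^+ds.\]
For large $k$ we have $\sigma-1\ge Rk/2$. So both $\psi$ and the function in (\ref{eq_phi}) decrease for $\tau>w_{\lceil2/R\rceil}$. On the remaining bounded range of $\tau$, the function in (\ref{eq_phi}) equals $k\psi(\tau)+O(1)$.

For $\tau\le\beta$ we have
\[\psi(\tau)\le\int_0^1\min\{\tau,w_{\lfloor s/R\rfloor}\}\,ds\le\mathcal E(R),\]
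with equality throughout at $\tau=\min\{\beta,w_{\lfloor1/R\rfloor}\}$. Hence $\Phi_\sigma=k\,\mathcal E(R)+O(1)$.
\end{IEEEproof}

Without noise, $\mathcal E$ is piecewise linear, with corners
\[\mathcal E(1/j)=\frac{q^j-1}{j},\qquad j=1,2,\ldots,\]
and it equals $q-1$ for $R\ge1$. Unlike the bound (\ref{eq_1pr}), the reliability function does not depend on the load exponent $\delta$.

\section{Discussions}\label{sec_discussion}
\subsection{When the Correlation Can Be Removed}
Suppose that each attempt has its own pool, that there is no noise, and that collisions are treated as independent. The probability $y_i$ of $i$ failures then obeys, up to constant factors, $y_i=y_{i-1}(y_{i-1}G/B)^{q-1}$. This heuristic predicts the exponent $\delta(q^k-1)=\Phi_1$. By Theorem \ref{thm_main}, no protocol exceeds it when $N/B\to\infty$, and grid patterns attain it for $\nu<k/(k-1)$. The next theorem, proved in Appendix A, shows that this population limit is sharp in the basic case.

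\begin{theorem}\label{thm_few}
Assume A1--A5 with $\mu>1$, $\delta=1$ and $\beta=\infty$.

(i) If $1<\nu<k/(k-1)$, then $E=2^k-1$. If $\nu>k/(k-1)$, then $\overline E\le2^k-2$.

(ii) For $k=3$,
\[E=\begin{cases}7,&1<\nu<3/2,\\6,&3/2<\nu<2,\\4,&2<\nu<3,\\3,&\nu>3.\end{cases}\]
\end{theorem}

For $3/2<\nu<2$, the value 6 lies strictly between $\Phi_\nu=6-\nu$ and $\Phi_1=7$. So neither bound of Theorem \ref{thm_main} is exact for all $\nu$.

\subsection{Applications in System Design}
Table \ref{tab_exp} lists the optimal exponents for populations just above $B$, $B^2$ and $B^3$. An exponent $E$ means that halving the outage probability takes roughly $2^{1/E}$ times as many RBs, as long as $\nu$ stays in the same range.

\begin{table}[t]
\caption{Outage exponents for $\mu>1$, constant traffic, no noise, and $m<\nu<m+2^{-k}$}\label{tab_exp}
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Attempts $k$&2&3&4&5&6\\
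\hline\hline
Optimum, $m=1$&3&7&15&31&63\\
\hline
Optimum, $m=2$&2&4&6&10&14\\
\hline
Optimum, $m=3$&2&3&5&7&9\\
\hline
1-pR on random RBs, at most&2&3&4&5&6\\
\hline
\end{tabular}
\end{table}

For two attempts, cases (b) and (c) of Theorem \ref{thm_main} give the exponent for every $\nu>1$ other than 2. With $\mu>1$ and no noise, it is $3\delta$ for $\nu<2$ and $\min\{3\delta,1+\delta\}$ for $\nu>2$. Random RB selection attains at most $2\delta$. For $\nu<2$ the optimal design is simple: arrange the UEs in a square array, send first attempts on one RB per row, and send second attempts on one RB per column in a separate pool.

Noise caps the value of every attempt at $\beta$. For example, with $\mu>1$, $k=2$, $\delta=1$ and $1<\nu<2$, the exponent is $\min\{\beta,1\}+\min\{\beta,2\}$. The full gain of the array is therefore obtained only if the SNR is at least of order $B^2$. All these statements concern exponents. We have not optimized the constant factors, which matter for small $B$.

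\section{Conclusion}\label{sec_conclusion}
We have studied the best outage exponent of slotted GF access with a fixed population, one RB per attempt, and ACK/NACK feedback. Under A1--A5, our findings are as follows:
\begin{enumerate}[label=\alph*)]
\item One water-filling formula gives the exponent exactly for populations slightly above integer powers of $B$, and gives the reliability function at every rate.
\item In these cases 1-persistence costs nothing in the exponent, provided that the RBs are preassigned according to the age of the packet.
\item For a threshold above 0 dB, constant traffic and no noise, the correlation found in \cite{hong} can be removed below the population $B^{k/(k-1)}$, and no protocol removes it at larger population exponents.
\end{enumerate}
The exact exponent for general finite $k$ and $\nu$ remains open. Our results also do not cover broadcast feedback, several replicas per round trip, or the capture receiver without SIC at $\mu\le1$.

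\appendices
\section{Proof of Theorem \ref{thm_few}}
\subsection{Part (i)}
The first statement is Theorem \ref{thm_main}(b). Let $\nu>k/(k-1)$, and condition as in Section \ref{sec_arbitrary}.

\emph{Regular groups.} Remove small classes as in Lemma \ref{lem_converse}, using $k$ blocks of one slot each. This leaves a set $U$ of at least $N/2$ UEs. In each slot, each of its classes has at least $n=\lfloor N/(2k(B+1))\rfloor$ members. Split every class into groups of size between $n$ and $2n$. Each slot then has $O(B)$ groups, and $n^{k-1}/B\to\infty$.

\emph{Double paths.} A \emph{chain} is a sequence $(y_1,\ldots,y_{k-1})$ in $U$ in which $y_s$ and $y_{s+1}$ are different members of one group of slot $k-s$, for $1\le s\le k-2$. There are $X=\Omega(Bn^{k-1})$ chains. Label a chain by the group of $y_1$ in slot $k$ and the group of $y_{k-1}$ in slot 1. There are $O(B^2)$ labels, and $X/B^2\to\infty$. By the Cauchy--Schwarz inequality, there are
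\[\Omega(X^2/B^2)-X=\Omega(n^{2(k-1)})\]
ordered pairs of distinct chains $(y_s)$, $(z_s)$ with the same label.

For each pair, choose a maximal interval $[r,r']$ of positions on which $y_s\ne z_s$. One interval is chosen by a constant fraction of the pairs. Fix it, and put $\ell=r'-r+1$. By maximality and the equality of labels, $y_r$ and $z_r$ share a group in slot $k-r+1$, and $y_{r'}$ and $z_{r'}$ share a group in slot $k-r'$. Given the $2\ell$ entries in the interval, the other entries have at most $(2n)^{2(k-1-\ell)}$ possible values. So the restrictions to $[r,r']$ give $\Omega(n^{2\ell})$ different \emph{double paths}.

\emph{Completing a double path.} Start with the one-entry list $(y_r)$. At stages $i=k,k-1,\ldots,1$, give every current entry a partner, which is a different UE in its group of slot $i$, and append the partner to the list. We prescribe the following partners:
\begin{itemize}
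\item At stage $k-r+1$, the partner of $y_r$ is $z_r$.
\item At stage $k-s$, for $r\le s<r'$, the partners of $y_s$ and $z_s$ are $y_{s+1}$ and $z_{s+1}$.
\item At stage $k-r'$, the entries $y_{r'}$ and $z_{r'}$ are partners of each other, and nothing is appended for them.
\end{itemize}
Every other partner has at least $n-1$ choices. A UE may occur more than once in a list. The final length is
\[v=2^k-2^{k-r'}\le2^k-2,\]
and we obtain $\Omega(n^v)$ different lists.

Suppose that all UEs of a list are ready and have gains in $[1,\mu]$ in all $k$ slots. Any two of them that share an RB then both fail. By induction on $i$, every entry present at the start of stage $i$ receives no ACK in slots $1,\ldots,i$. Indeed, the entry and its partner have had no earlier ACK, so they take the same action in slot $i$. Hence the packet of $y_r$ is lost.

\emph{Probability of a loss.} Thin the ready UEs independently, so that each UE is retained with probability $p''=\min\{p',1/N\}$. Since $\delta=1$, we have $Np''=B^{o(1)}$. For a set $S$ of at most $v$ UEs, the retained set equals $S$ with probability at least $(p'')^v/4$. These events are disjoint for different $S$, and each $S$ underlies at most $v^v$ lists. The condition on the gains has probability $\Omega(1)$. The expected number of lost packets is therefore
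\[\Omega\big((np'')^v\big)=B^{-v+o(1)}.\]
Dividing by $G=B^{o(1)}$ gives $\overline E\le2^k-2$.

\subsection{Part (ii)}
The ranges $\nu<3/2$ and $\nu>3$ are cases (b) and (c) of Theorem \ref{thm_main}.

For $2<\nu<3$ we have $\overline E\le\Phi_2=4$. Taking $\tau=2$ in (\ref{eq_phi}) gives $\Phi_\nu\ge6-\nu>3$. All finite costs (\ref{eq_cost}) are integers here, so (\ref{eq_least}) and Lemma \ref{lem_cost} give $\underline E\ge4$.

Let $3/2<\nu<2$. Part (i) gives $\overline E\le6$. For the other direction, put $n=\lfloor b/3\rfloor$. By Behrend's theorem \cite{behrend}, there is a set $Y\subseteq\{1,\ldots,n\}$ of size $n^{1-o(1)}$ in which $y+y'=2y''$ implies $y=y'=y''$. Following \cite{rs}, consider the patterns
\[\mathcal C=\{(x,\,x+y,\,x+2y):1\le x\le n,\ y\in Y\}.\]
Then $|\mathcal C|=B^{2-o(1)}\ge N$. Any two coordinates determine a pattern, and each RB belongs to at most $n$ patterns.

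The family $\mathcal C$ has no triangle. To see this, suppose that patterns $(x_1,y_1)$ and $(x_2,y_2)$ agree in pool 3, that $(x_2,y_2)$ and $(x_3,y_3)$ agree in pool 2, and that $x_3=x_1$. Eliminating the $x$'s gives $2y_1=y_2+y_3$, so the three patterns are equal.

Consider a witness in $\mathcal C$ with $F=\emptyset$ and $S_2=\{u_1,u_2\}$. These two UEs agree in pool 3, so they differ in pool 2. Stage 2 adds a partner $u_3$ of $u_1$ and a partner $u_4$ of $u_2$. In pool 1, the pairs $u_1u_2$, $u_1u_3$ and $u_2u_4$ cannot agree, because each already agrees in another pool. The pairs $u_1u_4$ and $u_2u_3$ cannot agree either, because this would form a triangle. Two cases remain:
\begin{itemize}
\item If $u_3$ and $u_4$ differ in pool 1, then $v=8$. There are at most $n^2\cdot n^7=n^9$ such witnesses.
\item If they agree, then $v=6$, and $u_4$ is determined by $u_2$ and $u_3$. There are at most $n^2\cdot n^4=n^6$ such witnesses.
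\end{itemize}

Assign to the UEs a uniformly random $N$-element subset of $\mathcal C$. A witness survives with probability at most $(N/|\mathcal C|)^v$. The expected value of the second term in (\ref{eq_union}) is therefore
\[O\big(G^7|\mathcal C|^{-8}n^9+G^5|\mathcal C|^{-6}n^6\big)=B^{-6+o(1)}.\]
Some subset achieves this bound, so $\underline E\ge6$. \hfill$\blacksquare$

\end{document}
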